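# Covariate-Adaptive Multi-Source Conformal Inference: The Price of Not Knowing Where Each Source Is Valid

Claude

*Autonomous unpublished manuscript*

## Abstract

A data source can agree with a target population for some subjects and be badly biased for others. Liu, Levis, Normand and Han (2024) conjectured that covariate-adaptive weights could make multi-source prediction intervals as efficient as an oracle. We give this conjecture a precise form and determine when it holds. Each of $K$ sources shares the target's conditional outcome distribution on its own unknown region, and is arbitrary elsewhere. An oracle knows all the regions and applies any learning algorithm to the valid records. We construct a conformal interval that matches the oracle's risk up to an additive price of order $(v+\log K)/(\gamma n)$, ignoring factors of $\log n$. Here $v$ is the VC dimension of the class of regions, $n$ is the size of one site, and $\gamma$ is the smallest local share of the oracle's sources that is valid. With known density ratios, the leading constant is $1+\varepsilon$ and coverage holds in finite samples whatever the sources contain. We prove that the price is necessary. For Hölder conditional quantiles we also find the minimax rate for any arrangement of regular regions: it is the oracle's local rate plus $n^{-(2\beta+1)/(2\beta+d)}$, up to logarithms.

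## 1. Introduction

Conformal inference turns a fitted model into prediction intervals with marginal coverage (Vovk et al., 2005). It extends to covariate shift and missing outcomes (Tibshirani et al., 2019; Lei & Candès, 2021; Yang et al., 2024). The width and conditional coverage of the intervals depend on the fitted model, so a small site has good reason to borrow data. Liu et al. (2024) proposed borrowing with one scalar weight per source. They proved coverage for oracle weights, supported on the sources whose conditional outcome distribution equals the target's everywhere. They closed by conjecturing that covariate-adaptive weights could be as efficient as an oracle that knows the optimal interval.

Such weights matter when agreement is partial. One hospital may treat premature infants differently from the target, another may differ for patients with a genetic syndrome, and so on. If every source is wrong somewhere, the oracle of Liu et al. discards them all, even when hundreds are valid for any given patient. We therefore measure efficiency by the distance to the optimal conditional interval, and compare with an oracle that is told *where* each source is valid.

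The difficulty is the number of unknowns. Describing $K$ regions of VC dimension $v$ takes about $Kv$ parameters. Selecting them on $n_0$ target records gives an error bound of order $Kv/n_0$, which grows as sources are added. Grouping sources by region does not help, since no two need have the same one.

We show that the linear dependence on $K$ can be removed, and identify what remains.

1. **An oracle inequality for any learner** (Theorem 2.4). The price of not knowing the regions is, up to factors of $\log n$,
$$\frac{v+\log K}{\gamma}\Big(\frac1{n_0}+\frac1{\bar n}\Big),$$
where $\bar n$ is the mean size of the oracle's sources. These may be an arbitrarily small minority of all sources. Coverage needs no assumption on any source (Theorem 2.6).
2. **A matching lower bound** (Theorem 3.1). All four terms of this product are necessary. A vanishing price is possible for a class of regions if and only if its VC dimension is finite.
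3. **Minimax rates** (Theorem 3.2). For smooth conditional quantiles we find the rate for unions of boxes, and for every arrangement of regions satisfying an interior cone condition. The second result needs neither finite VC dimension nor a lower bound on $\gamma$.

Our work differs from recent multi-source conformal methods in the kind of heterogeneity it allows. Hore et al. (2026) select a source locally, but assume that all sources share one conditional outcome distribution. Yang & Jin (2026) seek coverage under every source. The closest transfer learning results are those of Reeve et al. (2021) and Halconruy et al. (2026), who relate one source to the target on the cells of a partition. They allow transfer functions more general than equality, but do not face a growing number of unrelated partitions. In learning from untrusted batches or tasks (Qiao & Valiant, 2018; Tian et al., 2026), a source is clean or corrupted as a whole. Finally, Chen et al. (2021) and Meng & Li (2026) show, in their models, that sources of unrestricted bias cannot improve the rate of honest confidence intervals for a scalar. Our gains concern a whole conditional quantile function, and our bounds never fall below $1/n_0$.

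The proof uses several known ideas. Experts that may abstain are due to Freund et al. (1997) and Blum & Mansour (2007), and we use the update of Cesa-Bianchi et al. (2007) and Gaillard et al. (2014). Koolen et al. (2012) applied such experts to subsets of tasks, and Tosh & Hsu (2022) to overlapping subgroups. Letting untrusted data propose candidates for a trusted sample to choose from is the principle of Charikar et al. (2017). Our main step is to link two rounds of aggregation through a short random decision list. The sources bear the cost of all the regions, and the target pays for only about $1/\gamma$ of them.

## 2. Prediction interval construction

### 2.1. Notation and background

Site $T=0$ is the target and sites $T=1,\dots,K$ are sources. Each subject has covariates $X\in\mathcal X$ and an outcome $Y\in[0,1]$, observed when $R=1$. We condition on the numbers of complete records. Those at site $k$ are i.i.d. from $P_k$, with conditional distribution function $F_k(y\mid x)$, and the sites are independent. We predict for a new subject with $T=0$ and $R=0$, whose covariate law is $\mu$. Measurability is assumed throughout.

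**Assumption 2.1** (Missing at random in the target). $R\perp Y\mid X,\,T=0$.

Each site has a *training fold* and a *weighting fold*. The weighting fold has $n_k\ge1$ records, and the training fold has at least as many. The target also has a *calibration fold* of size $n_0$. Let $n$ be the largest number of complete records at any site.

For each site, fix a working density ratio $\widehat\omega_k:\mathcal X\to[0,B]$ and put $\nu_k(dx)=\widehat\omega_k(x)P_k(dx)$. The ratio may be estimated on separate data, or simply set to one.

**Assumption 2.2** (Overlap). For some $\kappa\ge1$, $\ \kappa^{-1}\mu\le\nu_0\le\kappa\mu$.

The optimal interval is taken to run between the conditional quantiles of levels $\alpha/2$ and $1-\alpha/2$. We describe the upper endpoint. The lower endpoint comes from the same procedure applied to $1-Y$.

Let $\tau=1-\alpha/2$, let $q(x)$ be the $\tau$-quantile of $F_0(\cdot\mid x)$, and let $\ell(t,y)=(y-t)(\tau-1\{y<t\})$ be the quantile loss. The pointwise and integrated excess losses are
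$$e(t,x)=\int_{q(x)}^t\{F_0(y\mid x)-\tau\}\,dy,\qquad \mathcal E(f)=\int e(f)\,d\mu,$$
where $e(f)$ is the function $x\mapsto e(f(x),x)$. The map $e(\cdot,x)$ is convex and nonnegative, and is at most one on $[0,1]$.

**Assumption 2.3** (Curvature). For some $c_0\in(0,1]$, $\ e(t,x)\ge c_0\{t-q(x)\}^2$ for all $t\in[-1,2]$ and all $x$.

This holds if the target's conditional density is bounded below on a neighborhood of $q(x)$ of fixed width. The risk $\mathcal E$ then controls the squared $L_2(\mu)$ distance to the optimal endpoint, and hence the error in width. Summed over both endpoints and multiplied by $2/\alpha$, it is the excess interval score (Gneiting & Raftery, 2007).

### 2.2. Outcome distributions that agree on unknown regions

Let $\mathcal A$ be a class of subsets of $\mathcal X$ with VC dimension at most $v$, where $v\ge1$, and set
$$H=v\log n+\log K,\qquad \Delta_k(x)=\sup_y|F_k(y\mid x)-F_0(y\mid x)|.$$

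A *pattern* $G$ consists of a nonempty set $I$ of sources and a region $A_k\in\mathcal A$ for each $k\in I$. It is *admissible* if $\kappa^{-1}\mu\le\nu_k\le\kappa\mu$ on $A_k$ for each $k\in I$. It is *exact* if in addition $\Delta_k=0$ $\mu$-almost everywhere on $A_k$. Nothing is required outside these regions, or of the other sources.

A *learner* is any map from records, labeled by site, to a function $\mathcal X\to[0,1]$. We allow a finite library of learners indexed by $j$, with description lengths $\Lambda_j$ satisfying $\sum_je^{-\Lambda_j}\le1$. For a single learner, take $\Lambda_1=0$.

The *oracle fit* $f_{G,j}$ applies learner $j$ to the target training fold together with the training records of each $k\in I$ that have $X\in A_k$. Let $f_0:\mathcal X\to[0,1]$ be any fit to the target training fold alone.

For a pattern $G$, put
$$N=\sum_{k\in I}n_k,\qquad \bar n=\frac N{|I|},\qquad \pi_k=\frac{n_k}N,\qquad \gamma_G(x)=\sum_{k\in I}\pi_k1_{A_k}(x).$$
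Draw $L$ sources independently from $\pi$, and assign $x$ to the first one whose region contains it. The probabilities that $x$ is assigned to source $k$, and to no source, are
$$w_k(x)=\pi_k1_{A_k}(x)\sum_{l=0}^{L-1}\{1-\gamma_G(x)\}^l,\qquad \phi_{G,L}(x)=\{1-\gamma_G(x)\}^L. \tag{1}$$
Thus $w_k\le L\pi_k1_{A_k}$ and $\sum_kw_k=1-\phi_{G,L}$.

### 2.3. Aggregation across sites

We use the following routine twice. It processes records $(X_i,Y_i)$ in order. Each of finitely many experts $z$ has a prediction $g_z:\mathcal X\to[0,1]$, confidence functions $u_{z,i}:\mathcal X\to[0,1/2]$, and a prior weight $p_{z,1}$, with $\sum_zp_{z,1}\le1$. With the convention $0/0=0$, set
$$t_i(x)=\frac{\sum_zp_{z,i}u_{z,i}(x)g_z(x)}{\sum_zp_{z,i}u_{z,i}(x)},$$
$$p_{z,i+1}=p_{z,i}\Big[1+u_{z,i}(X_i)\{\ell(t_i(X_i),Y_i)-\ell(g_z(X_i),Y_i)\}\Big]. \tag{2}$$

Below, $\eta$ ranges over the powers of $1/2$ in $[1/n,1/2]$.

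**Algorithm 1** (Covariate-adaptive multi-source conformal prediction).

1. *Candidates.* For each source $k$, pool its training covariates with those of the target. Let $\mathcal A_k\subset\mathcal A$ contain one set for each distinct trace of $\mathcal A$ on these points. Compute $f_{G,j}$ for every learner and every pattern with $A_k\in\mathcal A_k$.

2. *Source sites.* Run (2) once through all the source weighting folds. There is one expert for each $(G,j,L,\eta)$ with $1\le L\le n$. It predicts $f_{G,j}$ and has prior weight $e^{-\Lambda_j}n^{-2}\prod_{k\in I}(2K|\mathcal A_k|)^{-1}$. Its confidence is
$$\eta\,\frac{w_k(x)\,\widehat\omega_k(x)}{L\pi_kB}$$
on records of a source $k\in I$, and zero on other records. Let $\widehat f_k$ be the average of the functions $t_i$ over the records of source $k$.

3. *Target site.* Run (2) on the target weighting fold. An expert consists of a rate $\eta$ and a list $(k_1,A^1),\dots,(k_L,A^L)$ with $0\le L\le n$ and $A^l\in\mathcal A_{k_l}$. It predicts $\widehat f_{k_l}(x)$ for the first $l$ with $x\in A^l$, and $f_0(x)$ if there is none. Its confidence is $\eta\widehat\omega_0/B$ and its prior weight is $(2n)^{-1}\prod_l(2K|\mathcal A_{k_l}|)^{-1}$. Let $\widetilde f$ be the average of the $t_i$.

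4. *Calibration.* Compute $S_i=Y_i-\widetilde f(X_i)$ on the calibration fold. Let $\widehat r$ be the smallest $\tau$-quantile of the distribution proportional to $\sum_i\widehat\omega_0(X_i)\delta_{S_i}+B\delta_1$. Return $\widehat q=\widetilde f+\widehat r$, clipped to $[0,1]$.

The prior weights sum to at most $(1+\frac1{2K})^K-1<1$ in Step 2, and to at most $\sum_{L\ge0}2^{-L-1}=1$ in Step 3. Wherever $\widehat\omega_0>0$, the function $\widetilde f$ is a convex combination of $f_0,\widehat f_1,\dots,\widehat f_K$ with covariate-adaptive weights. Step 4 is a weighted form of the tail-by-tail calibration of Romano et al. (2019). Write $\widehat C_\alpha(x)$ for the interval between the two endpoints, taken to be empty if they cross.

### 2.4. Efficiency and coverage

For an admissible pattern $G$, a learner $j$ and an integer $L\ge1$, define
$$\operatorname{price}(G,j,L)=\sum_{k\in I}\int w_k\Delta_k^2\,d\mu+LH\Big(\frac1{n_0}+\frac1{\bar n}\Big)+\frac{L\Lambda_j}N .$$

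**Theorem 2.4** (Oracle inequality). *Under Assumptions 2.1–2.3, there is a constant $C=C(c_0,\kappa,B)$ such that, for every $\varepsilon\in(0,1]$ and every finite nonrandom family $\mathcal G$ of such triples $(G,j,L)$,*
$$\begin{aligned}\mathbb E\,\mathcal E(\widehat q)\le{}&(1+\varepsilon)\kappa^4\,\mathbb E\int\Big\{\sum_{\mathcal G}(1-\phi_{G,L})\,e(f_{G,j})+e(f_0)\prod_{\mathcal G}\phi_{G,L}\Big\}d\mu\\&+\frac C\varepsilon\Big\{\frac H{n_0}+\sum_{\mathcal G}\operatorname{price}(G,j,L)\Big\}.\end{aligned}$$

The algorithm does not depend on $\varepsilon$, $c_0$, $\kappa$ or $\mathcal G$. The empty family bounds the risk by that of the target-only fit, up to the leading factor and $CH/(\varepsilon n_0)$, however biased the sources are. A family with several members lets the oracle use different sources and learners in different parts of $\mathcal X$. The main case is a single exact pattern with $L=\lceil\gamma^{-1}\log n\rceil$, for which $\phi_{G,L}\le1/n$.

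**Corollary 2.5.** *Take a single learner. For every exact pattern with $\gamma_G\ge\gamma$ $\mu$-almost everywhere,*
$$\mathbb E\,\mathcal E(\widehat q)\le(1+\varepsilon)\kappa^4\,\mathbb E\,\mathcal E(f_G)+\frac{C(v\log n+\log K)\log n}{\varepsilon\gamma}\Big(\frac1{n_0}+\frac1{\bar n}\Big).$$

Suppose that $\kappa\to1$, as when the density ratios are known or estimated with vanishing relative error. If the last term at $\varepsilon=1$ is negligible relative to the oracle's risk, then the risk of $\widehat q$ is at most $1+o(1)$ times the oracle's. The oracle uses only the training folds, but these may contain almost all the data.

Let $\bar\nu_0$ be $\nu_0$ normalized to a probability measure.

**Theorem 2.6** (Coverage). *Let the source distributions be arbitrary.*

*(i) Under Assumption 2.1, if $\nu_0\ne0$,*
$$\mathbb P\{Y\in\widehat C_\alpha(X)\mid T=0,R=0\}\ge1-\alpha-d_{\rm TV}(\mu,\bar\nu_0).$$
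*In particular, coverage is at least $1-\alpha$ if $\widehat\omega_0$ is proportional to the target's missingness odds.*

*(ii) If Assumptions 2.1–2.3 hold and the target's conditional density is bounded, then*
$$\mathbb P\{Y>\widehat q(X)\mid T=0,R=0,\text{data}\}\le\frac\alpha2+O_{\mathbb P}\Big(n_0^{-1/2}+\Big\|\frac{d\bar\nu_0}{d\mu}-1\Big\|_{L_2(\mu)}\mathcal E(\widehat q)^{1/2}\Big).$$

The remainder in (ii) has the product form of Yang et al. (2024). It holds for the weights actually learned, and borrowing reduces its second factor.

## 3. Optimality

Throughout this section $\alpha\le1/2$ is fixed. The lower bounds apply to every estimator, including those that see all individual records.

### 3.1. The price is necessary

Consider $Lv$ disjoint infinite sets, called cells, arranged in $L$ blocks of $v$. We say that $\mathcal A$ *shatters* these blocks if, for any collection of cells from one block, some $A\in\mathcal A$ contains those cells and misses all the others.

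Unions of $v$ intervals do this for every $L$. So do halfspaces in $\mathbb R^{v+2}$: take as cells small balls around the points $(\cos\frac{2\pi l}L,\sin\frac{2\pi l}L,e_i)$, where $e_1,\dots,e_v$ are the coordinate vectors. Both classes have VC dimension of order $v$.

**Theorem 3.1.** *For every $C_*\ge1$ there is $c=c(\alpha,C_*)>0$ with the following property. Let the folds have size $n_0$ at the target and $\bar n$ at every source. Suppose that $\mathcal A$ shatters $L$ blocks of $v$ cells, that $K\ge(Ln_0)^3/c$, and that $L(v+\log K)\le c\min(n_0,\bar n)$. Then there is a learner such that every estimator $\check q$ satisfies*
$$\mathbb E\,\mathcal E(\check q)\ge C_*\,\mathbb E\,\mathcal E(f_G)+cL(v+\log K)\Big(\frac1{n_0}+\frac1{\bar n}\Big)$$
*for some distribution and some exact pattern $G$ with $\gamma_G\ge c/L$ $\mu$-almost everywhere. The distribution satisfies Assumptions 2.1–2.3 with $\kappa=B=1$ and $c_0=\alpha/24$.*

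*If instead $\mathcal A$ has infinite VC dimension, the conclusion holds for all $n_0,\bar n$ and $K\ge n_0/c$, with $\gamma_G=1/2$ and with the last term replaced by $c$.*

Thus Corollary 2.5 is sharp up to a factor $\log^2n$, even if an arbitrarily large leading constant is allowed.

### 3.2. Minimax rates for smooth quantiles

Let $\mathcal X=[0,1)^d$ and let all folds have the same size. Fix $\beta>0$, $C_1\ge2$ and $c_0\le\alpha/24$, and suppose $2\le K\le n^{C_1}$. We consider the distributions that satisfy Assumptions 2.1 and 2.3 and these conditions:

- All covariate densities lie in $[1/C_1,C_1]$.
- The target's conditional density is at most $C_1$.
- The quantile $q$ has $\beta$-Hölder norm at most $C_1$.
- Each source has a possibly empty region $A_k$ on which $F_k=F_0$.

Call a set *$\rho$-regular* if it is a union of convex sets that each contain a closed ball of radius $\rho$. This is a form of the interior cone condition, and it is preserved by arbitrary unions. Fix $\rho\in(0,1/50]$. We write $\approx$ for equality up to constants and powers of $\log n$.

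**Theorem 3.2.**

*(a) Let $s\ge1$ be an integer, $\gamma\le1/2$ and $s/\gamma\le K$. Suppose that each region is a union of at most $v$ boxes, and that the regions of some set of at most $s/\gamma$ sources cover every point at least $s$ times. Over these distributions,*
$$\inf_{\check q}\sup\mathbb E\,\mathcal E(\check q)\approx(ns)^{-\frac{2\beta}{2\beta+d}}+\min\Big\{\frac v{\gamma n},\,n^{-\frac{2\beta}{2\beta+d}}\Big\}.$$
*The upper bound holds for every class of regions of VC dimension $v$.*

*(b) Take any family of at most $K/2$ $\rho$-regular sets, and let $s(x)$ count those that contain $x$. Suppose that the regions are $\rho$-regular and cover each $x$ at least $s(x)$ times. Over these distributions,*
$$\inf_{\check q}\sup\mathbb E\,\mathcal E(\check q)\approx\int\big[n\{1+s(x)\}\big]^{-\frac{2\beta}{2\beta+d}}dx+n^{-\frac{2\beta+1}{2\beta+d}}.$$

*Algorithm 1 attains both rates without knowing $s$, $\gamma$ or $\rho$.*

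In each part, the first term is the rate for the valid records pooled at each point. The second is the cost of not knowing which records those are. Suppose that $s$ sources are valid at every point, and ignore logarithms. For fixed $v$ and $\gamma$, the pooled rate is attainable exactly when $s\lesssim n^{d/(2\beta)}$. For regular regions it is attainable exactly when $s\lesssim n^{1/(2\beta)}$. Beyond these thresholds, more sources help the oracle but no longer improve the minimax rate.

## 4. Discussion

In the form studied here, the conjecture of Liu et al. (2024) holds up to a sharp additive price. With hundreds of partly valid sources, this price is comparable to that of learning about $1/\gamma$ regions from one site. The reason is that each additional source brings both a new region and the records needed to pay for it.

The conjecture was stated informally, and other readings are possible. Ours concerns the equal-tailed conditional interval for a bounded outcome. We do not treat the shortest set with marginal coverage, or the asymptotic variance of a threshold for a fixed score.

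Our results are statistical. Algorithm 1 enumerates exponentially many patterns and trains the learner on records from several sites, so it is neither fast nor private. It is open whether the same price can be attained in polynomial time or from summary statistics. The logarithmic gaps also remain.

## A. Technical Details

### A.1. Proof of Theorem 2.4

**Lemma A.1.** *Run (2) with fixed experts on independent records, where record $i$ comes from site $k(i)$. Suppose an expert has prior weight $p$, prediction $g$, and confidence $\eta a_i$ with $0\le a_i\le1$. If $\lambda=4\eta/c_0\le1/2$ and $b=(1+\lambda)/(1-\lambda)$, then*
$$\sum_i\mathbb E\int a_i\,e(t_i)\,dP_{k(i)}\le\sum_i\int a_i\Big\{b\,e(g)+\frac{\Delta_{k(i)}^2}\eta\Big\}dP_{k(i)}+\frac2\eta\log\frac1p .$$

*Proof.* By convexity of $\ell$, the total weight $\sum_zp_{z,i}$ never increases, so every weight stays at most one. Let $d_i=\ell(t_i(X_i),Y_i)-\ell(g(X_i),Y_i)\in[-1,1]$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
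$$\sum_ia_i(X_i)(d_i-\eta d_i^2)\le\eta^{-1}\log(1/p). \tag{3}$$

Condition on the past and on $X_i=x$, and abbreviate $t=t_i(x)$, $g=g(x)$ and $\Delta=\Delta_{k(i)}(x)$. The conditional mean of $d_i$ is
$$\int_g^t\{F_{k(i)}(y\mid x)-\tau\}\,dy\ge e(t,x)-e(g,x)-\Delta|t-g| .$$
We also have
$$\Delta|t-g|\le\eta(t-g)^2+\frac{\Delta^2}{4\eta},\qquad d_i^2\le(t-g)^2\le\frac2{c_0}\{e(t,x)+e(g,x)\}.$$
The conditional mean of $d_i-\eta d_i^2$ is therefore at least $(1-\lambda)e(t,x)-(1+\lambda)e(g,x)-\Delta^2/(4\eta)$. Take expectations in (3), use the independence of $t_i$ and $X_i$, and divide by $1-\lambda$. ∎

We now prove the theorem. Since $\mathcal E(\widehat q)\le1$, the claim is trivial for large $C$ unless $c_0\varepsilon\ge96/n$ and $\sum_{\mathcal G}L\le n$. Assume both. Choose the available rate $\eta\in(c_0\varepsilon/96,\,c_0\varepsilon/48]$. Then $\lambda\le\varepsilon/12$, so $b^3\le e^{6\varepsilon/11}\le1+\varepsilon$.

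**Step 1: discretizing the regions.** We use two standard facts (Blumer et al., 1989).

- A class of VC dimension at most $v$ has at most $(m+1)^v$ traces on $m$ points.
- Fix $A\in\mathcal A$ and draw $m$ i.i.d. points from $P$. With probability at least $1-\delta$, every $A'\in\mathcal A$ with the same trace as $A$ has $P(A\triangle A')\le C\{v\log(2m)+\log(1/\delta)\}/m$.

The first gives $\log(2K|\mathcal A_k|)\le CH$.

Fix $(G,j,L)\in\mathcal G$, and let $A_k'\in\mathcal A_k$ have the same trace as $A_k$. These sets form a pattern $G'$, with weights $w_k'$ and $\phi'$ given by (1). The two patterns select the same training records, so $f_{G',j}=f_{G,j}=:f$. The second fact and the bound $\mu\le\kappa BP_0$ give
$$\mathbb E\,P_k(A_k\triangle A_k')\le CH/n_k,\qquad\mathbb E\,\mu(A_k\triangle A_k')\le CH/n_0 .$$
As $\sum_k\pi_k/n_k=1/\bar n$, the quantity $V=L\sum_k\pi_k(\mu+\nu_k)(A_k\triangle A_k')$ satisfies
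$$\mathbb EV\le CLH(1/n_0+1/\bar n).$$

We have $w_k'\le L\pi_k1_{A_k'}$, and $G$ is admissible. Hence, for any functions $0\le g_k\le1$,
$$\sum_k\int w_k'g_k\,d\mu\le\kappa\sum_k\int w_k'g_k\,d\nu_k+V, \tag{4}$$
and the same holds with $\mu$ and $\nu_k$ exchanged.

Now use the same $L$ draws for $G$ and $G'$. They assign $x$ in the same way unless $x\in A_k\triangle A_k'$ for some drawn $k$. Therefore
$$\int\Big\{\sum_k|w_k'-w_k|+|\phi'-\phi_{G,L}|\Big\}d\mu\le2V. \tag{5}$$

**Step 2: the sources.** Condition on the training folds and apply Lemma A.1 to the expert $(G',j,L,\eta)$. Its prior weight satisfies $\log(1/p)\le C|I|H+\Lambda_j$. On each of the $n_k$ records of a source $k\in I$,
$$a_i\,dP_k=\frac N{LBn_k}\,w_k'\,d\nu_k .$$
Multiply the lemma by $LB/N$, and apply Jensen's inequality to the averages $\widehat f_k$. This gives
$$\sum_k\mathbb E\int w_k'e(\widehat f_k)\,d\nu_k\le\sum_k\mathbb E\int w_k'\Big\{b\,e(f)+\frac{\Delta_k^2}\eta\Big\}d\nu_k+\frac{CL(|I|H+\Lambda_j)}{\eta N}.$$
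The number of sources cancels in the last term, because $|I|/N=1/\bar n$. Apply (4) on the left, and its exchanged form followed by (5) on the right. We obtain
$$\sum_k\mathbb E\int w_k'e(\widehat f_k)\,d\mu\le b\kappa^2\,\mathbb E\int(1-\phi_{G,L})e(f)\,d\mu+\frac C\eta\operatorname{price}(G,j,L). \tag{6}$$

**Step 3: the target.** Condition on the training folds and all source data. For each triple in $\mathcal G$, independently draw $L$ sources from its distribution $\pi$, and attach their regions $A_k'$. Concatenate these lists, and let $g$ be the prediction of the resulting list.

Earlier entries can only reduce the probability that a later entry is used at $x$. Since $e\ge0$, averaging over the draws gives, pointwise,
$$\mathbb E_{\rm list}\,e(g)\le\sum_{\mathcal G}\sum_kw_k'e(\widehat f_k)+e(f_0)\prod_{\mathcal G}\phi' .$$

Every realization of the list is an expert with $\log(1/p)\le CH(1+\sum_{\mathcal G}L)$. Lemma A.1 with $\Delta_0=0$ and Jensen's inequality give, for each realization,
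$$\mathbb E\int e(\widetilde f)\,d\nu_0\le b\kappa\int e(g)\,d\mu+\frac{CH(1+\sum_{\mathcal G}L)}{\eta n_0}.$$
Average over the list and remove the conditioning. Then use (5), (6) and $|\prod\phi'-\prod\phi|\le\sum|\phi'-\phi|$. Write $E_1$ for the expected integral in the theorem and $E_2$ for the expression in its final braces. We conclude that
$$\mathbb E\int e(\widetilde f)\,d\nu_0\le b^2\kappa^3E_1+CE_2/\eta. \tag{7}$$

**Step 4: calibration.** Condition on $\widetilde f$, and let $\mathbb P_n$ be the empirical measure of the calibration fold. Define
$$\Psi(r)=\int e(\widetilde f+r)\,d\nu_0,\qquad\xi=\sup_y\big|(\mathbb P_n-P_0)\,\widehat\omega_0(X)(1\{S\le y\}-\tau)\big| .$$
Symmetrization, followed by Doob's inequality for the partial sums ordered by $S_i$, gives $\mathbb E\xi^2\le CB^2/n_0$.

The quantile $\widehat r\in[-1,1]$ minimizes $\sum_i\widehat\omega_0(X_i)\ell(r,S_i)+B\ell(r,1)$. Comparing it with $r=0$ yields
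$$\int_0^{\widehat r}\mathbb P_n\,\widehat\omega_0(X)(1\{S\le y\}-\tau)\,dy\le B|\widehat r|/n_0 .$$
With $P_0$ in place of $\mathbb P_n$, the left side equals $\Psi(\widehat r)-\Psi(0)$. Therefore
$$\Psi(\widehat r)-\Psi(0)\le|\widehat r|(\xi+B/n_0).$$
Curvature and $\nu_0(\mathcal X)\ge1/\kappa$ give $\widehat r^{\,2}\le(2\kappa/c_0)\{\Psi(\widehat r)+\Psi(0)\}$. By Young's inequality,
$$(1-\lambda)\Psi(\widehat r)\le(1+\lambda)\Psi(0)+\frac{\kappa(\xi+B/n_0)^2}{2c_0\lambda}.$$
Clipping does not increase $e$, so $\mathcal E(\widehat q)\le\kappa\Psi(\widehat r)$. Together with (7), this gives $\mathbb E\,\mathcal E(\widehat q)\le b^3\kappa^4E_1+CE_2/\eta$, which proves the theorem. ∎

### A.2. Proof of Theorem 2.6

(i) Condition on $\widetilde f$. First let the test covariate have law $\bar\nu_0$, whose density with respect to $P_0$ is proportional to $\widehat\omega_0$. Tibshirani et al. (2019) show that, with probability at least $\tau$, the test score is at most the $\tau$-quantile $r^*$ of the distribution proportional to
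$$\sum_i\widehat\omega_0(X_i)\delta_{S_i}+\widehat\omega_0(X)\delta_\infty .$$
Since $\widehat\omega_0\le B$, we have $\widehat r\ge\min(r^*,1)$. Scores never exceed one, so $\mathbb P\{Y>\widehat q(X)\}\le\alpha/2$. The lower endpoint is symmetric. Changing the test covariate law to $\mu$ changes the coverage by at most $d_{\rm TV}(\mu,\bar\nu_0)$.

(ii) The definition of $\widehat r$ gives $\mathbb P_n\widehat\omega_0(X)(1\{S\le\widehat r\}-\tau)\ge0$. Hence $m(x)=F_0(\widehat q(x)\mid x)-\tau$ satisfies $\int m\,d\bar\nu_0\ge-\kappa\xi$. By the Cauchy–Schwarz inequality,
$$\int m\,d\mu\ge-\kappa\xi-\|m\|_{L_2(\mu)}\,\|d\bar\nu_0/d\mu-1\|_{L_2(\mu)} .$$
The density bound and curvature give $\|m\|_{L_2(\mu)}^2\le C\mathcal E(\widehat q)$, and $\xi=O_{\mathbb P}(n_0^{-1/2})$. ∎

### A.3. Proof of Theorem 3.1

In all our lower bounds, every site has the same known covariate law $\mu$, and outcomes are missing completely at random. Incomplete records then carry no information.

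We say that a site has *tilt* $\sigma(x)\in[-1/2,1/2]$ if its conditional density on $[0,1]$ is $1+\sigma(x)\operatorname{sign}(y-1/2)$. The Kullback–Leibler divergence of this density from the uniform one is at most $\sigma^2$. Its $\tau$-quantile is
$$Q(\sigma)=1-\frac{\alpha/2}{1+\sigma}\in\Big[\frac12,\,1-\frac\alpha3\Big],\qquad\frac{2\alpha}9\le Q'\le2\alpha .$$
The density lies in $[1/2,3/2]$. Hence $e(t,x)\le\{t-q(x)\}^2$, and by convexity Assumption 2.3 holds with $c_0=\alpha/24$.

We use the following form of Assouad's lemma, in which $\mathrm{MI}$ denotes mutual information with the data.

**Lemma A.2.** *Let $\theta$ be uniform on $\{\pm1\}^D$. Let the target have tilt $\sum_j\theta_j\psi_j$, where the $\psi_j$ have disjoint supports and $|\psi_j|\le1/2$. For some $c_\alpha>0$, every estimator has Bayes risk at least*
$$c_\alpha\sum_j\|\psi_j\|_{L_2(\mu)}^2\Big(1-\sqrt{2\,\mathrm{MI}(\theta_j)}\Big).$$

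*Proof.* On the support of $\psi_j$, the two possible quantile functions are at $L_2(\mu)$ distance at least $(4\alpha/9)\|\psi_j\|$. Estimate $\theta_j$ by choosing the one nearer to the estimator. By curvature, an error costs at least $c_0(2\alpha/9)^2\|\psi_j\|^2$ on that support. The error probability is at least $(1-\mathrm{TV}_j)/2$, where $\mathrm{TV}_j$ is the total variation distance between the data laws given $\theta_j=\pm1$. Pinsker's inequality gives $\mathrm{TV}_j^2\le2\,\mathrm{MI}(\theta_j)$. ∎

Let $\mu$ be uniform on $D$ points, and give the target tilt $\delta\theta_j$ at point $j$. Since $\sum_j\mathrm{MI}(\theta_j)\le\mathrm{MI}(\theta)$, the lemma shows that
$$\mathrm{MI}(\theta)\le D/8\quad\Longrightarrow\quad\text{Bayes risk}\ge c_\alpha\delta^2/2. \tag{8}$$
We bound $\mathrm{MI}(\theta)$ by the average divergence of the data law given $\theta$ from a fixed reference law.

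Use $v'\in\{1,v\}$ cells from each block, for a total of $M=Lv'$ cells. Let $W\ge2$ be a power of two, and put $s=\lceil2n_0\log W\rceil$. Attach to each block $s$ groups of $W$ sources. Every tilt not specified below is zero. We give two constructions.

**Construction 1: the target is too small.** Put $\log_2W$ points in each cell, so that $D=M\log_2W$, and set $\delta^2=D/(24n_0)$. Enumerate the sign vectors on a cell as $z_1,\dots,z_W$. The $i$th source of each group has tilt $\delta z_i$ on every cell of its block. The source laws do not depend on $\theta$, so $\mathrm{MI}(\theta)\le3n_0\delta^2=D/8$.

**Construction 2: each source is too small.** Put $16s$ points in each cell, so that $D=16sM$, and set $\delta^2=M\log W/(2\bar n)$. For each group and each cell of its block, independently choose one member uniformly. Give that member the target's tilt on that cell.

Take as reference the law with all tilts zero. Given $\theta$ and the covariates, the $sM$ group–cell pairs contribute independent data. Each has likelihood ratio $W^{-1}\sum_kZ_k$, where $Z_k$ is the likelihood ratio when member $k$ is chosen.

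Under the reference law, the $Z_k$ are independent with mean one and second moment $(1+\delta^2)^{N_k}$. Here $N_k\sim\mathrm{Bin}(2\bar n,1/M)$ counts the member's records in the cell, so $\mathbb E(1+\delta^2)^{N_k}\le e^{2\bar n\delta^2/M}=W$. The divergence of one pair is therefore at most
$$\mathbb E\log\Big\{1+W^{-2}\sum_k(1+\delta^2)^{N_k}\Big\}\le\log2 .$$
The target contributes at most $3n_0\delta^2\le sM$. Hence $\mathrm{MI}(\theta)\le2sM=D/8$.

**The oracle.** In both constructions, exactly one member of each group agrees with the target on each cell of its block. Shattering provides, for each source, a region containing precisely the cells on which it agrees.

The learner averages $\operatorname{sign}(Y-1/2)$ over the retained source records at each point, using zero if there are none. It clips the average to $[-1/2,1/2]$ and applies $Q$. The number of retained records at a point is $N'\sim\mathrm{Bin}(s\bar n,1/D)$. In both constructions, therefore,
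$$\mathbb E\,\mathcal E(f_G)\le\mathbb E\frac2{N'+1}\le\frac{2D}{s\bar n}\le\frac{64\,\delta^2}{\log W}. \tag{9}$$

Choose a power of two $W_0\ge2$ with $64C_*/\log W_0\le c_\alpha/4$. For $W\ge W_0$, (8) and (9) show that some distribution in the construction has
$$\mathbb E\,\mathcal E(\check q)-C_*\mathbb E\,\mathcal E(f_G)\ge c_\alpha\delta^2/4 .$$

**Choice of parameters.** We use two settings.

- Take $v'=v$ and $W=W_0$, and let $I$ contain all $LsW$ sources. Then $\gamma_G=1/(LW_0)$.
- Take $v'=1$, let $W$ be the largest power of two not exceeding $\sqrt K$, and let $I$ contain the agreeing member of each group. Then $\gamma_G=1/L$.

For small $c$, the hypotheses ensure that $W\ge W_0$, $LsW\le K$ and $\delta\le1/2$. The two settings and two constructions give values of $\delta^2$ of orders
$$\frac{Lv}{n_0},\qquad\frac{Lv}{\bar n},\qquad\frac{L\log K}{n_0},\qquad\frac{L\log K}{\bar n}.$$
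Choosing the largest proves the first claim.

For the last claim, take $n_0$ points shattered by $\mathcal A$. Use Construction 1 with $L=1$, $W=2$ and these points as singleton cells, so that $\delta^2=1/24$. Take $s=\lfloor K/2\rfloor$ groups. Then (8) applies, $\gamma_G=1/2$, and the oracle's risk is at most $2n_0/s$. This is as small as required when $K\ge n_0/c$. ∎

### A.4. Proof of Theorem 3.2

Let $h$ be the largest dyadic length not exceeding $n^{-1/(2\beta+d)}$. For a family of regions, let $s(x)$ count those containing the point $x$, and let $s(J)$ count those containing the whole dyadic cube $J$.

**Lemma A.3.** *There are $c_1,C>0$, depending only on $d$ and $\rho$, with the following property. Given at most $K$ $\rho$-regular sets, call $J$ rough if $s(J)<c_1\max_{x\in J}s(x)$. Then at most $Ct^{1-d}\log(2K)$ dyadic cubes of side $t$ are rough.*

*Proof.* Let $Z$ be a finite $(\rho/2)$-net of $\mathcal X$. For $z\in Z$, let $A_k^z$ be the union of the convex subsets of $A_k$ that contain the closed ball of radius $\rho/2$ around $z$. Regularity gives $A_k=\bigcup_zA_k^z$.

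Fix $z$ and an integer $0\le i\le\log_2K$. Move the origin to $z$, and write $\mathbb B$ for this ball. Let $U$ be the set of points that lie in at least $2^i$ of the sets $A_k^z$. By convexity, for $0\le\lambda\le1$,
$$x\in A_k^z\quad\Longrightarrow\quad(1-\lambda)x+\lambda\mathbb B\subset A_k^z. \tag{10}$$
Hence $(1-\lambda)U+\lambda\mathbb B\subset U$. Rescaling this inclusion gives $U+\lambda\mathbb B\subset(1+\lambda)U$.

Take $\lambda=2t\sqrt d/\rho$. We may assume $\lambda<1$, since otherwise there are only boundedly many cubes of side $t$. By (10), a cube of side $t$ that meets $(1-\lambda)U$ lies in at least $2^i$ regions.

Call a cube *exceptional* for $(z,i)$ if it meets $U$ but not $(1-\lambda)U$. Such cubes lie in $(1+\lambda)U\setminus(1-\lambda)U$. Their total volume is thus at most $(1+\lambda)^d-(1-\lambda)^d\le Ct$, so there are at most $Ct^{1-d}$ of them.

Suppose $J$ is exceptional for no pair $(z,i)$, and let $x\in J$ have $s(x)\ge1$. For some $z$, the point $x$ lies in at least $s(x)/|Z|$ of the sets $A_k^z$. Taking the largest $i$ with $x\in U$ gives $s(J)\ge s(x)/(2|Z|)$. Set $c_1=1/(2|Z|)$ and sum over $(z,i)$. ∎

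Starting from $\mathcal X$, repeatedly split every rough cube of side greater than $h$. By Lemma A.3, the resulting partition $\mathcal J$ has at most $Ch^{1-d}\log^2n$ cubes. Its rough cubes have side $h$, and there are at most $Ch^{1-d}\log n$ of them. Note that
$$h^{1-d}/n\asymp n^{-(2\beta+1)/(2\beta+d)}. \tag{11}$$

**The learners and the fallback.** Take $\widehat\omega_k\equiv1$, so that every pattern is admissible with $\kappa=C_1^2$. A *grid polynomial* has degree less than $\beta$ and coefficients in $(nK)^{-1}\mathbb Z\cap[-C_1,C_1]$. It is expanded about the center of its cube and clipped to $[0,1]$.

Each learner ignores its data and returns a fixed function. The function is specified by a dyadic cube $J$ of side at least $h$, a subdivision of $J$ into dyadic cubes of side $t\ge1/(2nK)$, and a grid polynomial on each subcube. It is zero outside $J$. We may take $\Lambda_j\le C|J|t^{-d}\log n$, where $|J|$ denotes volume.

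Given $J$ and $m\in[n,nK]$, let $t$ be the largest dyadic length exceeding neither the side of $J$ nor $m^{-1/(2\beta+d)}$. Taylor's theorem and the bound $e(f)\le C_1(f-q)^2$ give a learner with output $f_j$ such that
$$\int_Je(f_j)\,d\mu+\frac{\Lambda_j}m\le C\Big\{|J|\,m^{-\frac{2\beta}{2\beta+d}}+\frac1m\Big\}\log n. \tag{12}$$

To obtain $f_0$, run (2) on the target training fold and average the predictions. Use a uniform prior on pairs consisting of a dyadic cube $J$ of side $h$ and a grid polynomial, with confidence $(c_0/8)1_J$. Lemma A.1 gives, for each such cube,
$$\mathbb E\int_Je(f_0)\,d\mu\le C\Big(h^{d+2\beta}+\frac{\log n}n\Big)\le\frac{C\log n}n. \tag{13}$$

**Upper bound in (a).** Theorem 2.4 with the empty family, together with (13), gives risk at most $Cn^{-2\beta/(2\beta+d)}\log n+CH/n$. For this family, $H$ may be replaced by $\log n$, because the empty list has prior weight $1/(2n)$. So the target-only rate is attained for every $v$.

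Next, take the pattern formed by the covering sources, with $L=\lceil(|I|/s)\log n\rceil$. Then
$$\phi_{G,L}\le\frac1n,\qquad L\le\frac{2\log n}\gamma,\qquad\frac LN\le\frac{C\log n}{ns}.$$
Apply Theorem 2.4 and (12) with $J=\mathcal X$ and $m=ns$. This gives $(ns)^{-2\beta/(2\beta+d)}+v/(\gamma n)$, up to logarithms. Unions of $v$ boxes have VC dimension at most $Cv\log(2v)$ (Blumer et al., 1989), and only $v\le n$ matters for this second bound.

**Upper bound in (b).** Let $\mathcal A$ be the class of boxes, and form $\mathcal J$ from the true regions. Their count function is at least the prescribed $s(\cdot)$, so it suffices to prove the bound for their count.

For each cube $J\in\mathcal J$ that is not rough and has $s(J)\ge1$, put one triple in $\mathcal G$. It uses the $s(J)$ sources whose regions contain $J$, gives each of them the region $J$, and has $L=1$. Its learner is the one in (12) with $m=ns(J)$.

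For this triple, $1-\phi_{G,1}=1_J$. Moreover, $s(J)\ge c_1s(x)$ on $J$. Its contribution to Theorem 2.4 is therefore at most
$$C\log n\Big(\int_J[n\{1+s(x)\}]^{-\frac{2\beta}{2\beta+d}}dx+\frac1n\Big).$$
On each remaining cube, either $s(\cdot)$ vanishes identically, or the cube is rough and has side $h$. In both cases, (13) bounds the contribution of $f_0$ by the same expression. Sum over $\mathcal J$ and use (11).

**Lower bounds.** Let $\mu$ be uniform, and apply Lemma A.2 with smooth bumps $\psi_j$ supported in the middle halves of disjoint cubes. If the height of a bump on a cube of side $t$ is at most a small multiple of $t^\beta$, then $Q(\sum_j\theta_j\psi_j)$ has Hölder norm at most two.

Suppose that, at each point of cube $j$, the sites whose tilt depends on $\theta_j$ hold at most $m_j$ records in total. Comparing with the law in which that bump is removed gives
$$\mathrm{MI}(\theta_j)\le\mathrm{MI}(\theta_j\mid\theta_{-j})\le m_j\|\psi_j\|^2 .$$
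If the side of the cube is at least a constant multiple of $m_j^{-1/(2\beta+d)}$, we can take $\|\psi_j\|^2=c/m_j$ with $c\le1/8$. Lemma A.2 then gives
$$\text{Bayes risk}\ge c'\sum_j1/m_j. \tag{14}$$
Tilts not specified below are zero.

*First term in (a).* Let $s$ sources equal the target everywhere. Use of order $(ns)^{d/(2\beta+d)}$ equal cubes, with $m_j\asymp ns$, and apply (14).

*Second term in (a).* Let $L=\lfloor1/(2\gamma)\rfloor$. Partition $\mathcal X$ into $D\asymp\min\{Lv,n^{d/(2\beta+d)}\}$ equal cubes, arranged in at most $L$ blocks of at most $v$. Give each block $s$ sources with all of its bumps positive, and $s$ sources with all of them negative.

Each source is valid on a union of at most $v$ cubes of its block, and these regions cover every point $s$ times. At most $2sL\le s/\gamma$ sources are used. Only the target depends on $\theta$, so (14) gives $c'D/n$.

*Second term in (b).* Place bumps in the $h^{1-d}$ cubes of the layer $\{x_d<h\}$. Let $\lfloor K/2\rfloor$ sources have all bumps positive, and as many have all bumps negative.

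For $x$ in the layer, let $z(x)$ have last coordinate $1/2$, and other coordinates equal to those of $x$ clipped to $[2\rho,1-2\rho]$. Let $\Gamma_x$ be the convex hull of $x$ and the closed ball of radius $\rho$ around $z(x)$. A point of $\Gamma_x$ in the layer puts weight at most $4h$ on this ball. Each of its first $d-1$ coordinates is therefore within $12\rho h<h/4$ of the corresponding coordinate of $x$. So $\Gamma_x$ meets no bump other than the one in the cube of $x$.

Define the region of a source as the union of $\{x_d\ge h\}$ and of all $\Gamma_x$ for which $\theta$ has that source's sign on the cube of $x$. These regions are valid and $\rho$-regular, and they cover every point at least $\lfloor K/2\rfloor$ times. Only the target depends on $\theta$, so (11) and (14) give the second term.

*First term in (b).* Give the sources the prescribed family as their regions. Each has the target's tilt on its region and zero tilt elsewhere. Form $\mathcal J$ from this family.

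On a cube $J$ that is not rough, $s(J)\le s(x)\le s(J)/c_1$. We may therefore take $m_j\asymp n\{1+s(J)\}$ there, and divide $J$ into cubes of side comparable to $m_j^{-1/(2\beta+d)}$. By (14), the risk is at least a constant times the integral in (b) over the cubes that are not rough.

The rough cubes contribute at most $Ch^{1-d}n^{-1}\log n$ to that integral. By (11), this is within a logarithmic factor of the second term, which has already been shown to be a lower bound. ∎
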